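# Compositional Data Can Certify Positive Correlation for All but Order $p^{5/3}$ Pairs of Taxa, without Sparsity

Claude

*Autonomous unpublished manuscript*

Microbial networks are often summarized by their numbers of positive and negative correlations. The signs are inferred from relative abundances under a sparsity assumption that the data cannot confirm. We ask what can be said about them when this assumption is removed. No individual sign is then identified, and no negative correlation can ever be established. We show that the law of a composition with $p$ parts can nevertheless force all but $O(p^{5/3})$ of the basis correlations to be positive, and that this order is sharp. We then use a median-of-means estimator of the centered log-ratio covariance matrix to construct a lower confidence bound for the number of positive correlations. Its validity requires only bounded fourth moments. With $n$ samples and error probability polynomially small in $p$, the smallest fraction of pairs that a valid bound can leave uncertified is of exact order $p^{-1/3}+(\log p/n)^{1/4}$. The main tool is a sharp dimension-free selection theorem for diametral balls.

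## 1 Introduction

Sequencing measures the proportions of the taxa in a microbial community, while ecological questions usually concern their absolute abundances. The covariance matrix $\Omega_0$ of the log absolute abundances is called the basis covariance matrix. The proportions determine only its doubly centered version $\Gamma_0$, the centered log-ratio covariance matrix (Aitchison, 1982).

The usual remedy is to assume that $\Omega_0$ is sparse, as in SparCC (Friedman and Alm, 2012) and CCLasso (Fang et al., 2015). Cao, Lin and Li (2019) showed that $\Gamma_0$ is then entrywise close to $\Omega_0$, and that thresholding recovers the signs of $\Omega_0$ for sub-Gaussian data. He, Liu, Zhang and Zhou (2020) obtained sign recovery under four moments by thresholding a median-of-means (MOM) estimator. They went on to count the positive and negative correlations in the gut microbiota of lean and obese subjects, and read these counts as a balance between cooperation and competition. Without structural assumptions, Nixon et al. (2022) noted that basis covariances are only partially identified and cannot be estimated consistently.

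In this article we ask how much of such a count survives without sparsity. One might expect that nothing does. Every composition is compatible with a basis whose correlations are all positive, and any given pair is negatively correlated in some compatible basis. Moreover, each row of $\Gamma_0$ sums to zero, so $\Gamma_0$ appears unable to testify to widespread positive association.

We prove that the pairs cannot always be made negative at the same time. For suitable compositions, every compatible basis has positive correlation on a fraction $1-O(p^{-1/3})$ of all pairs, and no composition does better in order. We also give a computable confidence bound that attains the corresponding finite-sample limit under four moments. When $\Omega_0$ happens to be sparse with strong signals, this bound recovers the number of positive correlations up to an error that does not grow with $p$.

The identification problem is equivalent to a question in discrete geometry. Each pair among $p$ points is the diameter of a ball. How many of these balls must have a common point? For points in $\mathbb R^d$, the best bounds we know of are $p^2/\{2(d+1)\}$ from below and $p^2/4$ from above (Ashok, Rajgopal and Govindarajan, 2014). Pirahmad, Polyanskii and Vasilevskii (2021) proved that, in any dimension and for even $p$, the open balls of some perfect matching intersect. Our application has $d=p-1$, where these results leave the order anywhere between $p$ and $p^2$. We show that it is $p^{5/3}$. For general $d$ we determine the order up to a factor $(\log 2d)^{1/3}$.

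We use the following notation. The symbols $\|A\|_1$, $\|A\|_2$ and $\|A\|_{\max}$ denote the largest absolute column sum, the spectral norm and the largest absolute entry of a matrix $A$. If $A$ is symmetric, $\lambda_{\max}(A)$ is its largest eigenvalue, and $N_+(A)$ and $N_-(A)$ count the pairs $i<j$ with $a_{ij}>0$ and $a_{ij}<0$. We write $\mathbf 1$ for a vector of ones, $G=I_p-p^{-1}\mathbf 1\mathbf 1^\top$ and $(a)_\pm=\max(\pm a,0)$. Pairs are unordered and have distinct elements. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Section 2 describes the basis covariance matrices compatible with a composition. Section 3 constructs the confidence bound, and Section 4 states the main theorems. Section 5 works out three examples and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Preliminaries

Let $Y=(Y_1,\ldots,Y_p)^\top$, $p\ge3$, be the latent log-basis, with covariance matrix $\Omega_0=(\omega^0_{ij})\succ0$. The observed composition $X$ and its centered log-ratio vector $W$ are given by
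$$
X_j=\frac{e^{Y_j}}{\sum_{i}e^{Y_i}},\qquad W=G\log X=GY .
$$
Thus $\Gamma_0=(\gamma_{ij}^0)=\operatorname{Cov}(W)=G\Omega_0G$. Define
$$
\mathcal I(\Gamma_0)=\{\Omega\succ0:\ G\Omega G=\Gamma_0\}.
$$

We regard $x_i=Y_i-EY_i$ as points of a Euclidean space whose inner product is the covariance. They are distinct because $\Omega_0\succ0$. The first lemma says that choosing a basis amounts to choosing an origin, a classical correspondence in distance geometry (Gower, 1982).

**Lemma 2.1.** *The set $\mathcal I(\Gamma_0)$ consists of the matrices*
$$
\Omega(o,h)=\big(\langle x_i-o,x_j-o\rangle+h^2\big)_{p\times p},
$$
*where $o$ lies in the affine hull of $x_1,\ldots,x_p$ and $h>0$. If $\xi$ is an independent random sign, the log-basis*
$$
Y'=Y+(h\xi-o)\mathbf 1 \tag{2.1}
$$
*has covariance matrix $\Omega(o,h)$ and the same composition as $Y$.*

Hence $\mathcal I(\Gamma_0)$ is exactly the identified set for $\Omega_0$, even if the whole law of $X$ is known. A large $h$ makes every entry positive. In the other direction,
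$$
\langle x_i-o,x_j-o\rangle=\Big\|o-\frac{x_i+x_j}2\Big\|^2-\frac{\|x_i-x_j\|^2}{4}, \tag{2.2}
$$
which is negative exactly when $o$ lies in the open ball with diameter $x_ix_j$. For any points of a Euclidean space, put
$$
m(x_1,\ldots,x_p)=\max_o\#\{i<j:\langle x_i-o,x_j-o\rangle<0\}.
$$
Projecting $o$ onto the convex hull of the points increases none of the quantities (2.2). The maximum is therefore attained in the convex hull, and taking $h$ small gives
$$
\max_{\Omega\in\mathcal I(\Gamma_0)}N_-(\Omega)=m(x_1,\ldots,x_p). \tag{2.3}
$$

Cao, Lin and Li (2019, Proposition 1) proved that
$$
\|\Omega_0-\Gamma_0\|_{\max}\le3\|\Omega_0\|_1/p. \tag{2.4}
$$
The right side is not identified. The next lemma gives a one-sided substitute that involves only identified quantities.

**Lemma 2.2.** *Let $\Omega\succeq0$, $\Gamma=G\Omega G$ and $0\le\epsilon<t$. Let $B$ be symmetric with $\|B-\Gamma\|_{\max}\le\epsilon$. There is a set $S$ of at most $(\lambda_{\max}(B))_+/(t-\epsilon)$ indices such that*
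$$
\omega_{ij}>\gamma_{ij}-t\qquad\text{for all } i,j\notin S .
$$

In particular, after at most $\lambda_{\max}(\Gamma_0)/t$ taxa are set aside, every pair with $\gamma^0_{ij}\ge t$ has a positive basis covariance. The exceptional taxa are unknown, but the bound on their number can be estimated.

## 3 Robust Confidence Bound for Compositional Data

Let $W_1,\ldots,W_n$ now denote the centered log-ratio vectors of $n$ independent samples. The procedure takes a confidence parameter $L\ge1$ and a bound $\kappa^2$ on the centered fourth moments of the $Y_j$.

We first estimate $\Gamma_0$ by the MOM method, using $M=\lceil(2+L)\log p\rceil$ blocks as in He et al. (2020). To remove the unknown means, we apply it to the differences $V_k=(W_{2k-1}-W_{2k})/\sqrt2$. Let $B_1,\ldots,B_M$ be disjoint blocks of $\ell=\lfloor n/(2M)\rfloor$ differences each, and set
$$
\hat\gamma_{ij}=\operatorname*{median}_{1\le l\le M}\Big\{\frac1\ell\sum_{k\in B_l}V_{ki}V_{kj}\Big\},\qquad
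\hat\Gamma=(\hat\gamma_{ij}),\qquad \lambda=64\kappa\sqrt{M/n}.
$$

Entrywise errors of size $\lambda$ can move an eigenvalue by $p\lambda$. We therefore replace $\lambda_{\max}(\hat\Gamma)$ by
$$
\hat\Lambda=\min\big\{(\lambda_{\max}(B))_+:\ B=B^\top,\ \|B-\hat\Gamma\|_{\max}\le\lambda\big\}.
$$
This semidefinite program is borrowed from sparse principal component analysis (d'Aspremont et al., 2007; Berthet and Rigollet, 2013). For a threshold $t>3\lambda$, define
$$
\hat E_t=\{i<j:\hat\gamma_{ij}\ge t\},\qquad k_t=\big\lfloor\hat\Lambda/(t-3\lambda)\big\rfloor .
$$

For a graph on the $p$ taxa with edge set $E$, let $\deg_k(E)$ be the sum of its $\min(k,p)$ largest degrees. Given any set $R$ of pairs, our lower bound for the number of positive basis covariances in $R$ is
$$
\hat N(R)=\max_{t>3\lambda}\Big(|R\cap\hat E_t|-\deg_{k_t}(R\cap\hat E_t)\Big)_+ .
$$
Only thresholds equal to an entry of $\hat\Gamma$ need to be examined. We write $\hat N$ when $R$ contains all pairs.

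## 4 Theoretical Analysis

We begin with the population problem, which needs only second moments.

**Theorem 4.1.** *For every $p\ge3$ the following statements hold.*

*(i) For every $\Omega_0\succ0$, some $\Omega\in\mathcal I(\Gamma_0)$ satisfies $N_-(\Omega)\ge cp^{5/3}$.*

*(ii) There is an $\Omega_0\succ0$, with condition number at most $C$, such that every $\Omega\in\mathcal I(\Gamma_0)$ satisfies*
$$
N_+(\Omega)\ge\binom p2-Cp^{5/3}.
$$

So relative abundances alone can prove that positive correlations outnumber negative ones by a factor of order $p^{1/3}$. They can never prove a factor of larger order. Part (i) follows from (2.3) and the next result.

**Theorem 4.2.** *Let $p\ge3$ and $d\ge1$. Any distinct points $x_1,\ldots,x_p\in\mathbb R^d$ satisfy*
$$
m(x_1,\ldots,x_p)\ge cp^2\max\big\{p^{-1/3},\ (d\log 2d)^{-1/3}\big\}.
$$
*Conversely, there are $p$ distinct points in $\mathbb R^d$ such that no point lies in more than $Cp^2\max\{p^{-1/3},d^{-1/3}\}$ of their closed diametral balls.*

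For large $d$, this improves both bounds of Ashok et al. (2014) by a power of $d$. The fraction of diametral balls containing a point is its spherical depth (Elmore, Hettmansperger and Xuan, 2006). The theorem thus also describes how shallow the deepest point of a data set can be.

For the sampling problem we impose two conditions. Neither involves sparsity.

**Assumption A**: The law of $Y$ belongs to the class $\mathcal P(\kappa)$ of laws with $\Omega_0\succ0$ and $\max_jE(Y_j-EY_j)^4\le\kappa^2$.

**Assumption B**: $L\ge1$ and $n\ge8L\log p$.

**Theorem 4.3.** *Under Assumptions A and B, the following statements hold together with probability at least $1-p^{-L}$.*

*(i) For every $t>3\lambda$, some set of at most $k_t$ taxa meets every pair in $\hat E_t$ that has $\omega_{ij}^0\le0$. Every set $R$ of pairs contains at least $\hat N(R)$ pairs with $\omega^0_{ij}>0$.*

*(ii) Suppose that each row of $\Omega_0$ has at most $s$ positive off-diagonal entries, and that all of them are at least $\theta$, where $\theta\ge12\max\{\lambda,\|\Omega_0\|_1/p\}$. Then*
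$$
N_+(\Omega_0)-\frac{4s\|\Omega_0\|_2}{\theta}\le\hat N\le N_+(\Omega_0).
$$

Part (i) is simultaneous in $R$, in the sense of Goeman and Solari (2011). It can therefore be applied to the edges that any other method reports from the same data. In part (ii), sparsity makes the bound tight but plays no role in its validity.

Our last result shows how heavy tails and compositionality combine. Call a possibly randomized statistic $\tilde N$ of the $n$ compositions *honest* if
$$
\Pr\{\tilde N>N_+(\Omega_0)\}\le p^{-L}\qquad\text{for every law in }\mathcal P(\kappa).
$$
By Theorem 4.3, $\hat N$ is honest. Put
$$
r_{n,p}=p^{-1/3}+\Big(\frac{L\log p}{n}\Big)^{1/4}.
$$

**Theorem 4.4.** *Let Assumption B hold.*

*(i) For every honest $\tilde N$ and every law in $\mathcal P(\kappa/8)$,*
$$
\Pr\Big\{\tilde N>(1-c\,r_{n,p})\binom p2\Big\}\le p^{-L/2}.
$$

*(ii) There is a Gaussian law in $\mathcal P(\kappa/8)$ under which*
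$$
\Pr\Big\{\hat N\ge(1-C\,r_{n,p})\binom p2\Big\}\ge1-p^{-L}.
$$

Unlike a minimax lower bound, part (i) holds at each law in $\mathcal P(\kappa/8)$. The first term of $r_{n,p}$ is due to the unit-sum constraint. The second arises because, when all but a fraction $\delta$ of the signs are certified, some compatible basis has many correlations of size $O(\delta^2)$. A rare event permitted by Assumption A can reverse them. Up to constants, certifying a fraction $1-\delta$ of the pairs is therefore possible for some law exactly when $p\gtrsim\delta^{-3}$ and $n\gtrsim\delta^{-4}L\log p$.

## 5 Analytic Examples

**Case 1: four taxa.** By Lemma 2.1 and (2.2), every compatible $\Omega$ satisfies
$$
\omega_{12}+\omega_{34}\ge\frac18\operatorname{Var}\Big(\log\frac{X_1X_2}{X_3X_4}\Big)-\frac14\operatorname{Var}\Big(\log\frac{X_1}{X_2}\Big)-\frac14\operatorname{Var}\Big(\log\frac{X_3}{X_4}\Big).
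$$
For two independent pairs with unit variances and within-pair correlation $\theta$, the right side is $(3\theta-1)/2$. If $\theta>1/3$, the composition proves that at least one pair is positively correlated, although either pair could be negatively correlated.

**Case 2: independent guilds.** Let the taxa form independent groups of size $g\ge2$, with unit variances and within-group correlation $\theta\in(0,1)$. Then $\|\Omega_0\|_2=1+(g-1)\theta$. Take $o$ to be the centroid of $b$ groups. Within each of these groups, the off-diagonal entries of $\Omega(o,h)$ equal $\theta-\|\Omega_0\|_2/(bg)+h^2$. They are negative for small $h$ whenever $bg<\|\Omega_0\|_2/\theta$, and $b(g-1)$ taxa are needed to meet all the affected pairs. Thus the order $\|\Omega_0\|_2/\theta$ for the number of exceptional taxa cannot be reduced when $p$ is large.

**Case 3: the design of He et al. (2020).** Their simulations use $\Omega_0=\operatorname{diag}(A_1,4I_{p/2})$, where $A_1$ has entries $(1-|i-j|/10)_+$. Let $p\ge1200$ be even. Then $N_+(\Omega_0)=9p/2-45$, $s=18$, $\theta=0.1$ and $\|\Omega_0\|_2\le\|\Omega_0\|_1=10$. Once $\lambda\le1/120$, Theorem 4.3 certifies all but at most $7200$ of the positive correlations, however large $p$ is.

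## 6 Discussion

Counts of positive and negative correlations rest on different evidence. A count of negative correlations depends entirely on assumptions about the unobserved total abundance. A count of positive correlations has a lower confidence bound that needs no such assumptions.

Our results concern orders of magnitude. The constants are not optimized, and no numerical study has been carried out. With the stated $\lambda$, the bound is uninformative at sample sizes near one hundred. However, the proof of Theorem 4.3 uses only the event $\|\hat\Gamma-\Gamma_0\|_{\max}\le\lambda$, so any sharper simultaneous confidence radius can be substituted.

Two questions remain open. Theorem 4.4 shows that $\hat N$ attains the best possible order at some law, but not that it is optimal at every law. Also, we do not know whether the logarithm in Theorem 4.2 is necessary. That logarithm does not affect the other theorems.

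## Appendix: Proofs of Main Theorems

We first prove the lemmas of Section 2 and three auxiliary lemmas. The main argument is in Lemma A.2.

**Proof of Lemma 2.1.** Adding the same variable to every $Y_j$ changes neither $X$ nor $W$, and (2.1) has covariance matrix $\Omega(o,h)$. For $b\ne0$, the form $b^\top\Omega(o,h)b$ is at least $h^2(b^\top\mathbf 1)^2$, and it equals $b^\top\Omega_0b>0$ if $b^\top\mathbf 1=0$. Hence $\Omega(o,h)\in\mathcal I(\Gamma_0)$.

Conversely, any $\Omega\in\mathcal I(\Gamma_0)$ is the Gram matrix of linearly independent vectors $y_i$. Since $G\Omega G=G\Omega_0G$, we have $\|y_i-y_j\|=\|x_i-x_j\|$. So $y_i\mapsto x_i$ extends to an isometry of affine hulls. Let $y$ be the projection of the origin onto the affine hull of the $y_i$. Take $o$ to be the image of $y$, and $h=\|y\|>0$. Then $\Omega=\Omega(o,h)$. ∎

**Proof of Lemma 2.2.** Expanding $G\Omega G$ gives $\omega_{ij}=\gamma_{ij}+a_i+a_j$, where $a_i$ is the $i$th row mean of $\Omega$ minus half its grand mean. Let $S=\{i:a_i\le-t/2\}$. The asserted inequality holds for $i,j\notin S$. With $\mathbf 1_S$ the indicator vector of $S$,
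$$
0\le\mathbf 1_S^\top\Omega\mathbf 1_S=\mathbf 1_S^\top\Gamma\mathbf 1_S+2|S|\sum_{i\in S}a_i\le\lambda_{\max}(B)|S|-(t-\epsilon)|S|^2 .
$$
This gives the bound on $|S|$. ∎

The next lemma is the standard MOM bound, with explicit constants.

**Lemma A.1.** *Under Assumptions A and B, $\Pr\{\|\hat\Gamma-\Gamma_0\|_{\max}>\lambda\}\le p^{-L}$.*

**Proof.** We have $M\le4L\log p\le n/2$, so $\ell\ge n/(4M)$. By Minkowski's inequality, each coordinate of $W$ has centered fourth moment at most $16\kappa^2$. Hence $EV_{ki}^4\le32\kappa^2$, and $V_{ki}V_{kj}$ has mean $\gamma^0_{ij}$ and variance at most $32\kappa^2$.

By Chebyshev's inequality, a block mean misses $\gamma_{ij}^0$ by more than $\lambda$ with probability at most $1/32$. The median does so only if at least $M/2$ blocks do. This has probability at most $2^M32^{-M/2}\le e^{-M}\le p^{-2-L}$. A union bound over the entries completes the proof. ∎

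**Lemma A.2.** *Let $x_1,\ldots,x_p$ be distinct points of a Euclidean space, and write $m(x_1,\ldots,x_p)=\delta p^2$. Place the origin at a minimizer of $o\mapsto\sum_i\|x_i-o\|$. Put $\beta_0=340000\,\delta$. There are vectors $u_i$ with $\|u_i\|\le1$ and $x_i=\|x_i\|u_i$, and a set $A$ of at least $p/4$ indices, such that the quantities*
$$
\rho_{ij}=\langle u_i,u_j\rangle,\qquad e_i=\frac1p\sum_{j=1}^p|\rho_{ij}|,\qquad \pi_i(\tau)=\frac1p\#\{j:|\rho_{ij}|\ge\tau\}
$$
*satisfy $\rho_{ii}=1$ and $e_i\le\beta_0^2$ for all $i\in A$, and*
$$
\sum_{i\in A}\pi_i(\tau)\le128\,\delta p\,(27\beta_0/\tau)^2\qquad\text{for all }\tau\ge27\beta_0. \tag{A.1}
$$

**Proof.** Note that $\delta>0$, by (2.2). The subgradient condition at the minimizer provides vectors $u_i$ with
$$
\|u_i\|\le1,\qquad x_i=\|x_i\|u_i,\qquad\sum_iu_i=0.
$$
They satisfy
$$
\#\{i<j:\rho_{ij}<0\}\le\delta p^2. \tag{A.2}
$$
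If no $x_i$ is zero, this follows by taking $o=0$ in the definition of $m$. If $x_k=0$, take $o=-\varepsilon u_k$ with $\varepsilon>0$ small. In both cases $\rho_{ij}<0$ implies $\langle x_i-o,x_j-o\rangle<0$.

Let $D_{\rm in}$ index the $\lceil p/2\rceil$ points nearest to the origin and let $D_{\rm out}$ index the others, so that $|D_{\rm out}|\ge p/3$. At most one point is at the origin. We may therefore rescale so that
$$
\|x_j\|\le1\le\|x_i\|\qquad(j\in D_{\rm in},\ i\in D_{\rm out}).
$$
For $\beta>0$, let $A_\beta=\{i\in D_{\rm out}:e_i\le\beta^2\}$.

**Step I:** We show that every $v$ with $\|v\|\le1$ satisfies
$$
\#\{i\in A_\beta:\langle u_i,v\rangle\ge9\beta\}\le4\delta p. \tag{A.3}
$$
Consider the compact convex set
$$
K=\Big\{\sum_{j\in D_{\rm in}}w_jx_j:\ 0\le w_j\le8/p\Big\}.
$$
Choose $z\in K$ to minimize $\|4\beta v+z\|$, and put $o=4\beta v+z$. Since $0\in K$, we have $\|o\|\le4\beta$. Optimality gives $\langle o,z'-z\rangle\ge0$ for all $z'\in K$, and so
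$$
\langle o,o-z'\rangle\le\langle o,o-z\rangle=4\beta\langle o,v\rangle\le16\beta^2 .
$$
The centroid of any $p/8$ or more inner points belongs to $K$. Consequently, fewer than $p/8$ indices $j\in D_{\rm in}$ have $\langle o,o-x_j\rangle>16\beta^2$.

Now fix $i\in A_\beta$ with $\langle u_i,v\rangle\ge9\beta$. We have $|\langle u_i,z\rangle|\le8e_i\le8\beta^2$. By Markov's inequality, at most $p/8$ indices $j$ have $|\rho_{ij}|>8\beta^2$. Hence at least $p/4$ indices $j\in D_{\rm in}$ satisfy both $\langle u_i,x_j\rangle\le8\beta^2$ and $\langle o,o-x_j\rangle\le16\beta^2$. For each of them,
$$
\begin{aligned}
\langle x_i-o,x_j-o\rangle&=\|x_i\|\,\langle u_i,x_j-z-4\beta v\rangle+\langle o,o-x_j\rangle\\
&\le\|x_i\|(8+8-36)\beta^2+16\beta^2<0 .
\end{aligned}
$$
The point $o$ does not depend on $i$, and at most $\delta p^2$ pairs are negative at $o$. This proves (A.3).

**Step II:** With $\tau_0=27\beta$, we show that
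$$
\sum_{i\in A_\beta}\pi_i(\tau)\le128\,\delta p\,(\tau_0/\tau)^2\qquad\text{for all }\tau\ge\tau_0. \tag{A.4}
$$
We use random signs, as in the proof of Stein's (1961) maximal principle. The left side vanishes for $\tau>1$, so assume $\tau\le1$. Put $k=\lfloor(\tau/\tau_0)^2\rfloor$, so that $k\ge(\tau/\tau_0)^2/2$.

Take independent uniform indices $J_1,\ldots,J_k$ in $\{1,\ldots,p\}$ and independent random signs $\xi_1,\ldots,\xi_k$. Define
$$
v=\frac1{3\sqrt k}\sum_{l=1}^k\xi_lu_{J_l}.
$$
Fix $i\in A_\beta$, and condition on indices for which $|\rho_{iJ_l}|\ge\tau$ for some $l$. With probability at least $1/4$, the term $\xi_l\rho_{iJ_l}$ is at least $\tau$ and the sum of the other terms $\xi_{l'}\rho_{iJ_{l'}}$ is nonnegative. In that case
$$
\langle u_i,v\rangle\ge\tau/(3\sqrt k)\ge9\beta.
$$
Also, the conditional mean of $\|v\|^2$ is at most $1/9$. So the event $\{\|v\|\le1,\ \langle u_i,v\rangle\ge9\beta\}$ has conditional probability at least $1/4-1/9>1/8$.

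Markov's inequality gives $k\pi_i(\tau)\le k\beta^2/\tau\le1$. The indices therefore have the required property with probability $1-(1-\pi_i(\tau))^k\ge k\pi_i(\tau)/2$. Summing over $i$ and applying (A.3) to each realization with $\|v\|\le1$, we obtain
$$
\frac k{16}\sum_{i\in A_\beta}\pi_i(\tau)\le4\delta p .
$$
This proves (A.4).

**Step III:** We show that $A_{\beta_0}$ is large. Since $\sum_j\rho_{ij}=0$,
$$
e_i=\frac2p\sum_j(\rho_{ij})_-\le\frac{2\tau_0}p\#\{j:\rho_{ij}<0\}+2\int_{\tau_0}^\infty\pi_i(\tau)\,d\tau .
$$
By (A.2) and (A.4), for every $\beta>0$,
$$
\sum_{i\in A_\beta}e_i\le(4+256)\,\delta p\,\tau_0=7020\,\delta p\,\beta .
$$
It follows that at most $28080\,\delta p/\beta$ indices $i\in D_{\rm out}$ satisfy $\beta^2/4<e_i\le\beta^2$. Summing over $\beta=2^l\beta_0$, $l\ge1$, gives
$$
\#\{i\in D_{\rm out}:e_i>\beta_0^2\}\le28080\,\delta p/\beta_0\le p/12 .
$$
Thus $A=A_{\beta_0}$ has at least $p/3-p/12=p/4$ elements. Its points are nonzero, so $\rho_{ii}=1$ on $A$. Finally, (A.1) is (A.4) with $\beta=\beta_0$. ∎

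The extremal examples are built from an affine polarity graph, a standard pseudorandom graph (see Krivelevich and Sudakov, 2006).

**Lemma A.3.** *Let $q\ge2$ be a power of two and let $p\ge32q^3$. There is a $p\times p$ matrix $\Sigma_0\succeq0$ of rank at most $q^3$ such that both $\Sigma=\Sigma_0$ and $\Sigma=I_p+\Sigma_0$ have the following properties.*

*(a) The diagonal entries are at most $3$, and $\|\Sigma\|_2\le5p/q^3$.*

*(b) All but at most $p^2/q$ pairs satisfy $(G\Sigma G)_{ij}\ge1/(4q^2)$.*

*(c) Every $\Omega\succeq0$ with $G\Omega G=G\Sigma G$ satisfies $N_+(\Omega)\ge\binom p2-21p^2/q$.*

**Proof.** For $a,b\in\mathbb F_q^3$, set $F_{ab}=1$ if $a_3+b_3=a_1b_1+a_2b_2$, and $F_{ab}=0$ otherwise. The matrix $F$ is symmetric with row sums $q^2$. The entry $(F^2)_{aa'}$ counts the solutions $(b_1,b_2)$ of
$$
a_3-a_3'=(a_1-a_1')b_1+(a_2-a_2')b_2 .
$$
Therefore $F^2=q^2I+q\mathbf 1\mathbf 1^\top-qT$, where $T_{aa'}$ indicates that $(a_1,a_2)=(a_1',a_2')$. The matrix $T$ is block diagonal with all-ones blocks, so $T\succeq0$. Hence $F$ has norm at most $q$ on $\mathbf 1^\perp$. Define
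$$
H=I-F/q+(q^{-2}-q^{-3})\mathbf 1\mathbf 1^\top .
$$
Then $H\mathbf 1=0$, $0\preceq H\preceq2I$ and $\|H\|_1\le2q$. Moreover, $H_{ab}\ge1/(2q^2)$ whenever $F_{ab}=0$.

Give each index $i\le p$ a label $f(i)\in\mathbb F_q^3$, so that the number $n_a$ of indices with label $a$ satisfies $|n_a-p/q^3|\le1$. Put $\Sigma_0=(H_{f(i)f(j)})$. This matrix is positive semidefinite, has rank at most $q^3$, and has diagonal entries at most $2$. Its norm is at most $2\max_an_a\le4p/q^3$. This proves (a).

The $i$th row sum of $\Sigma_0$ equals $\sum_aH_{f(i)a}(n_a-p/q^3)$, which is at most $2q$ in absolute value. The row means of $\Sigma$ are therefore at most $3q/p$, and its grand mean is nonnegative. If $F_{f(i)f(j)}=0$, then
$$
(G\Sigma G)_{ij}\ge\frac1{2q^2}-\frac{6q}p\ge\frac1{4q^2}.
$$
For each $i$, at most $q^2\max_an_a\le2p/q$ indices $j$ have $F_{f(i)f(j)}=1$. This proves (b).

For (c), apply Lemma 2.2 with $B=G\Sigma G$, $\epsilon=0$ and $t=1/(4q^2)$. By (a), the exceptional set has at most $20p/q$ elements, so it meets at most $20p^2/q$ pairs. Every other pair that satisfies the inequality in (b) has $\omega_{ij}>0$. ∎

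### Proof of Theorems 4.1 and 4.2

**Step I: lower bounds.** Use the notation of Lemma A.2, with $\tau_0=27\beta_0$. If $\tau_0>1$, then $\delta\ge c$ and the bounds hold. Otherwise take $\tau=1$ in (A.1). Since $\pi_i(1)\ge1/p$ for $i\in A$,
$$
\frac14\le128\,\delta p\,\tau_0^2\le C\delta^3p .
$$
Thus $\delta\ge cp^{-1/3}$. Together with (2.3), this proves Theorem 4.1(i).

Suppose now that the points lie in $\mathbb R^d$. The Gram matrix $(\rho_{ij})_{i,j\in A}$ has trace $|A|$ and rank at most $d$, so its squared Frobenius norm is at least $|A|^2/d$. Using $\int_0^1\pi_i(\tau)\,d\tau=e_i$ below $\tau_0$ and (A.1) above it, we get
$$
\frac1{16d}\le\frac1{p^2}\sum_{i\in A}\sum_{j=1}^p\rho_{ij}^2
=\frac1p\sum_{i\in A}\int_0^12\tau\pi_i(\tau)\,d\tau
\le2\tau_0\beta_0^2+256\,\delta\tau_0^2\log\frac1{\tau_0}
\le C\delta^3\log\frac e\delta .
$$
Since $\delta\log(e/\delta)\le1$, this first gives $\delta\ge cd^{-1/2}$, and hence $\log(e/\delta)\le C\log2d$. Substituting back gives $\delta\ge c(d\log2d)^{-1/3}$.

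**Step II: upper bounds.** For Theorem 4.1(ii) we may assume $p\ge256$, since smaller $p$ are covered by enlarging $C$. Let $q$ be the largest power of two with $32q^3\le p$, and take $\Omega_0=I_p+\Sigma_0$. Then $p<256q^3$. Lemma A.3(a) bounds the condition number, and Lemma A.3(c) gives the count.

For Theorem 4.2 we may likewise assume $\min(p,d)\ge256$. Let $q$ be the largest power of two with $32q^3\le\min(p,d)$, and realize $\Sigma_0$ as the Gram matrix of points $x_i\in\mathbb R^d$. For any $o$, the Gram matrix of the $x_i-o$ has the same double centering as $\Sigma_0$. By Lemma A.3(c) and (2.2), the point $o$ lies in at most $21p^2/q$ of the closed diametral balls.

Some of these points coincide. However, a finite family of compact balls with empty intersection keeps this property under small perturbations. We can therefore make the points distinct without increasing the maximal count. ∎

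### Proof of Theorem 4.3

Work on the event $\|\hat\Gamma-\Gamma_0\|_{\max}\le\lambda$, which has probability at least $1-p^{-L}$ by Lemma A.1. On this event $\Gamma_0$ is feasible in the definition of $\hat\Lambda$, so
$$
\hat\Lambda\le\lambda_{\max}(\Gamma_0)\le\|\Omega_0\|_2. \tag{A.5}
$$

Let $B$ attain $\hat\Lambda$, so that $\|B-\Gamma_0\|_{\max}\le2\lambda$. Apply Lemma 2.2 with $\epsilon=2\lambda$ and with $t-\lambda$ in place of $t$. We obtain a set $S$ with $|S|\le k_t$ such that every pair in $\hat E_t$ avoiding $S$ satisfies
$$
\omega_{ij}^0>\gamma^0_{ij}-(t-\lambda)\ge\hat\gamma_{ij}-t\ge0 .
$$
The set $S$ meets at most $\deg_{k_t}(R\cap\hat E_t)$ pairs of $R\cap\hat E_t$. This proves (i).

Under the conditions of (ii), inequality (2.4) gives $\|\hat\Gamma-\Omega_0\|_{\max}\le\theta/3$. For $t=\theta/2$, the set $\hat E_t$ is therefore exactly the set of positive pairs, and its degrees are at most $s$. Also $t-3\lambda\ge\theta/4$, so (A.5) gives $k_t\le4\|\Omega_0\|_2/\theta$. This proves the lower bound in (ii), and the upper bound follows from (i). ∎

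### Proof of Theorem 4.4

**Step I: proof of (i).** Fix a law in $\mathcal P(\kappa/8)$ and let $x_i=Y_i-EY_i$. Define $\delta$ and $\beta_0$ as in Lemma A.2, and put $\eta=L\log p/(4n)\le1/32$.

For $o$ in the convex hull of the $x_i$, Minkowski's inequality gives
$$
E(x_i-o)^4\le\kappa^2/4,\qquad\|x_i-o\|^2\le\kappa/2 .
$$
For small $h$, the log-basis $Y'$ in (2.1) thus has centered fourth moments at most $\kappa^2/2$. It generates the same compositions as $Y$. We distinguish two cases.

*First suppose that $2\beta_0^2\ge\sqrt{\eta/2}$.* Then $\delta\ge c\eta^{1/4}$. Theorem 4.2 also gives $\delta\ge cp^{-1/3}$, so $\delta\ge cr_{n,p}$. Choose $o$ in the convex hull attaining $m(x_1,\ldots,x_p)$. For small $h$, the law of $Y'$ lies in $\mathcal P(\kappa)$ and has $\delta p^2$ negatively correlated pairs. Honesty at this law gives
$$
\Pr\Big\{\tilde N>\binom p2-\delta p^2\Big\}\le p^{-L},
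$$
which proves the claim in this case.

*Now suppose that $2\beta_0^2<\sqrt{\eta/2}$.* Let $o$ minimize the sum of the distances to the $x_i$. By projection, we may take it in the convex hull. Apply Lemma A.2 with $o$ as the origin.

For each $i\in A$, at least $p/2$ indices $j$ have $|\rho_{ij}|\le2\beta_0^2$. None of them equals $i$, because $2\beta_0^2<1$. We obtain a set $R$ of at least $p^2/16$ pairs on which, for small $h$,
$$
\Omega(o,h)_{ij}\le\frac\kappa2|\rho_{ij}|+h^2\le2\kappa\beta_0^2<\kappa\sqrt{\eta/2}.
$$
By averaging over random signs, there is $\sigma\in\{-1,1\}^p$ with $\sigma_i\sigma_j=-1$ on at least half of $R$.

We add a rare event, a device familiar from lower bounds for heavy-tailed means (Devroye et al., 2016). Let $Y''$ equal $Y'$ with probability $1-\eta$. Otherwise let it equal $EY\pm a\sigma$, with equally likely signs, where $a^4=\kappa^2/(2\eta)$. Then $Y''$ has mean $EY$ and centered fourth moments at most $\kappa^2$, and
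$$
\operatorname{Cov}(Y'')=(1-\eta)\,\Omega(o,h)+\kappa\sqrt{\eta/2}\;\sigma\sigma^\top\succ0 .
$$
So the law of $Y''$ lies in $\mathcal P(\kappa)$ and has at least $p^2/32$ negatively correlated pairs.

With probability $(1-\eta)^n\ge e^{-2\eta n}=p^{-L/2}$, all $n$ draws of $Y''$ come from $Y'$. Conditionally on this event, the compositions have their original law. Honesty at the law of $Y''$ therefore implies that, under the original law,
$$
\Pr\Big\{\tilde N>\binom p2-\frac{p^2}{32}\Big\}\le p^{L/2}\,p^{-L}=p^{-L/2}.
$$
Since $r_{n,p}\le2$, this proves (i).

**Step II: proof of (ii).** If $r_{n,p}>1/1000$, the claim follows from $\hat N\ge0$ by taking $C\ge1000$. Otherwise let $q\ge2$ be the largest power of two with $q\le1/(500r_{n,p})$. Then $p\ge32q^3$. Take
$$
Y\sim\mathcal N(0,\Omega_0),\qquad\Omega_0=\frac\kappa{48}(I_p+\Sigma_0),\qquad\theta=\frac\kappa{192q^2}.
$$
The variances are at most $\kappa/16$, so this law belongs to $\mathcal P(\kappa/8)$. By Lemma A.3, $\|\Omega_0\|_2\le20\theta p/q$, and all but at most $p^2/q$ pairs have $\gamma_{ij}^0\ge\theta$. Furthermore,
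$$
\lambda\le128\kappa\,r_{n,p}^2\le\theta/8 .
$$

Set $t=7\theta/8$. On the event $\|\hat\Gamma-\Gamma_0\|_{\max}\le\lambda$, the set $\hat E_t$ omits at most $p^2/q$ pairs. Since $t-3\lambda\ge\theta/2$, inequality (A.5) gives $k_t\le40p/q$. Using $q>1/(1000r_{n,p})$, we conclude that
$$
\hat N\ge\binom p2-\frac{41p^2}q\ge(1-Cr_{n,p})\binom p2
$$
with probability at least $1-p^{-L}$. ∎
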